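# Sharp error factors in subdifferential optimality conditions for quasi efficient solutions of convex multiobjective problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Huerga, Jiménez, Luc and Novo proved that a feasible point is $(C,h)$-quasi weak or proper efficient if the corresponding subdifferential of the objective contains an operator that is nonnegative on the feasible directions. We determine how far this condition is from being necessary in convex problems. We assume that the ordering cone is solid, that $C$ is an improvement set contained in it, and that the error $h$ is convex and vanishes at the reference point. The condition becomes necessary once $h$ is multiplied by the least factor $\lambda\ge1$ that dilates the convex hull of $C$ into the closure of $C$. For every such $C$, linear problems show that this factor is optimal, whatever the rank of the operator. With $n$ objectives and at most $k$ active linear constraints, the supremum over $C$ of the optimal factor is $\min\{k+1,n\}$ for every polyhedral cone. For a general cone and unrestricted $k$, it is one plus the supremum of the Minkowski asymmetries of the bases of the polar cone.

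**Keywords** Multiobjective optimization · Quasi efficiency · Vector subdifferential · Operator multiplier · Minkowski asymmetry

**Mathematics Subject Classification** 90C29 · 90C46 · 49J52 · 52A20

## 1 Introduction

Quasi efficient solutions, which go back to Loridan [14], tolerate an error that depends on the displacement in the decision space. In [10] this error is described by a convex approximation set. Huerga, Jiménez, Luc and Novo [11] admitted a general set $C$ and a general error function $h$, and associated subdifferentials with these data. Nonconvex sets $C$ are natural here. For instance, Tanaka's approximate efficiency [16] is obtained by removing a ball from the ordering cone $D$ (see [8]).

The optimality condition of [11, Corollary 8] asks for a $(C,h)$-subgradient that is nonnegative on the feasible directions. It is sufficient, and [11, Example 5] shows that it is not necessary for a nonconvex objective. Related necessary conditions follow from the sum rules of El Maghri [3] for $C=q+D$, and from the linear scalarization and multiplier theorems in [6,7,9,11]. These rest on linear separation, which requires convexity of $C$ or a generalized convexity assumption involving $C$. For nonconvex sets there are nonlinear scalarizations [4,8,9,11], which do not provide such a subgradient. To our knowledge, the loss of precision needed to obtain one has not been determined.

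Here we measure this loss for convex problems and improvement sets $C\subset D\subset\mathbb R^n$, under the assumptions of Section 2. Let $\Gamma_k(C)$ be the optimal factor by which $h$ must be multiplied for the condition to be necessary at points where the normal cone of the feasible set has dimension at most $k$. We prove that

$$\Gamma_k(C)=\min\{\lambda\ge1:\lambda\operatorname{co}C\subset\operatorname{cl}C\}\quad\text{for }k\ge n .$$

We also find $\sup_C\Gamma_k(C)$ for every $k$ and every $D$. It equals $\min\{k+1,n\}$ for polyhedral cones, $\min\{k+1,r\}$ for positive semidefinite matrices of order $r$, and $\min\{k+1,2\}$ for Lorentz cones. For the Pareto cone and Tanaka's set in the $\ell_p$ norm, $\Gamma_k=\min\{k+1,n\}^{1-1/p}$.

The main point is the lower bound. When $C$ is not convex, a subgradient need not come from any weighted sum, so all linear operators must be excluded at once. We do this by a uniform Perron–Frobenius argument.

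Section 2 fixes the setting, and Section 3 gives the necessary condition. In Section 4 we construct the problems that show its optimality. Section 5 treats the dependence on the ordering cone, and Section 6 contains the conclusions.

## 2 Preliminaries

We write $\operatorname{int}M$, $\operatorname{cl}M$, $\operatorname{co}M$ and $M^+$ for the interior, closure, convex hull and positive polar cone of a set $M$. The norm $\|\cdot\|$ is Euclidean and $t_+=\max\{t,0\}$.

Throughout, $n\ge2$, the cone $D\subset\mathbb R^n$ is closed, convex, pointed and solid, and $q\in\operatorname{int}D$ is fixed. The set $D^{s+}=\operatorname{int}D^+$ consists of the functionals that are positive on $D\setminus\{0\}$. Each $e\in\operatorname{int}D$ defines a compact base of $D^+$,

$$B_e=\{\xi\in D^+:\langle\xi,e\rangle=1\}.$$

Let $\mathcal G$ be the family of pointed convex cones $K$ with $D\setminus\{0\}\subset\operatorname{int}K$. We work with the improvement sets

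$$\mathcal I=\{C:\emptyset\ne C\subset D\setminus\{0\},\ C+D=C\}.$$

If $C\in\mathcal I$, then $\operatorname{int}C=C+\operatorname{int}D$, and each of the sets $A=C,\operatorname{int}C,\operatorname{cl}C$ satisfies

$$A+D=A,\qquad tA\subset A\quad\forall t\ge1.\tag{1}$$

Consider the problem

$$\operatorname{Min}\{f(x):x\in S\},\tag{$\mathcal P$}$$

where $f:\mathbb R^m\to\mathbb R^n$ and $\emptyset\neq S\subset\mathbb R^m$. The error $h:\mathbb R^m\times\mathbb R^m\to\mathbb R_+$ is positive off the diagonal. For $C\in\mathcal I$, the notions of [11] read as follows.

**Definition 1** For $x_0\in S$, consider the relation

$$f(x_0)-f(x)\notin h(x,x_0)(C+\operatorname{int}K)\quad\forall x\in S\setminus\{x_0\}.\tag{2}$$

(i) The point $x_0$ is quasi weak efficient, written $x_0\in\mathrm{QWE}(f,S,C,h)$, if (2) holds for $K=D$.

(ii) It is quasi proper efficient, written $x_0\in\mathrm{QPE}(f,S,C,h)$, if (2) holds for some $K\in\mathcal G$.

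(iii) The subdifferential $\partial^{\mathrm{WE}}_{C,h}f(x_0)$ is the set of linear operators $T:\mathbb R^m\to\mathbb R^n$ with $x_0\in\mathrm{QWE}(f-T,\mathbb R^m,C,h)$. The set $\partial^{\mathrm{PE}}_{C,h}f(x_0)$ is defined in the same way with QPE.

The proper notions imply the weak ones. By (1), all these sets grow when $h$ is multiplied by a factor greater than one.

We call a linear operator $T$ a *multiplier* at $x_0$ if

$$T(S-x_0)\subset D.\tag{3}$$

Conditions (27) and (28) of [11] are $A+T(\operatorname{cone}(S-x_0))\subset A$, with $A=C$ and $A=\operatorname{int}C$. For $C\in\mathcal I$, both are equivalent to (3). Indeed, (3) implies them by (1). Conversely, they give $a+tT(x-x_0)\in D$ for $a\in A$, $x\in S$ and $t>0$, and we may divide by $t$ and let $t\to\infty$. Thus [11, Corollary 8(ii),(iii)] says that $x_0$ is quasi weak (proper) efficient whenever the weak (proper) subdifferential contains a multiplier.

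We say that the data $(f,S,h)$ are *convex at* $x_0\in S$ if $f$ is $D$-convex on $\mathbb R^m$, the set $S$ and the function $h(\cdot,x_0)$ are convex, and $h(x_0,x_0)=0$. We put

$$d(S,x_0)=\dim\operatorname{span}(S-x_0)^+.$$

For a polyhedron, this number is at most the number of constraints active at $x_0$.

**Definition 2** Let $C\in\mathcal I$ and let $k\ge0$ be an integer. The factor $\Gamma^{\mathrm{WE}}_k(C)$ is the infimum of all $\lambda\ge1$ with the following property. For every $m$, all data convex at $x_0$ with $d(S,x_0)\le k$ and $x_0\in\mathrm{QWE}(f,S,C,h)$ admit a multiplier in $\partial^{\mathrm{WE}}_{C,\lambda h}f(x_0)$. The factor $\Gamma^{\mathrm{PE}}_k(C)$ is defined likewise with the proper notions.

All statements about $\Gamma_k(C)$ below hold for both factors.

Finally, for $K\in\{D\}\cup\mathcal G$ we use the functional $\varphi(y)=\inf\{t:y\in tq-K\}$. It is finite, sublinear and $D$-monotone, and it satisfies (see [5, Theorem 2.3.1])

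$$\varphi(y+tq)=\varphi(y)+t,\qquad\{y:\varphi(y)<0\}=-\operatorname{int}K.\tag{4}$$

## 3 Necessary optimality conditions

In this section we bound $\Gamma_k(C)$ by a measure of the nonconvexity of $C$.

**Definition 3** For $C\in\mathcal I$, let $\operatorname{co}_kC$ be the set of convex combinations of at most $k+1$ points of $C$. We define

$$\lambda_k(C)=\min\{\lambda\ge1:\lambda\operatorname{co}_kC\subset\operatorname{cl}C\},\qquad\lambda(C)=\min\{\lambda\ge1:\lambda\operatorname{co}C\subset\operatorname{cl}C\}.$$

**Lemma 1** *Let $C\in\mathcal I$.*

*(a) The minima exist, $\lambda_k(C)\le\min\{k+1,\lambda(C)\}$, and $\lambda_k(C)=\lambda(C)\le n$ for $k\ge n-1$.*

*(b) If $y\in D\setminus\operatorname{cl}C$, there is $e\in y+\operatorname{int}D$ such that $\max_{\xi\in B_e}\langle\xi,c\rangle>1$ for every $c\in\operatorname{cl}C$.*

*Proof* (a) The sets of admissible factors are closed. In a convex combination of $k+1$ points, some weight is at least $1/(k+1)$. Hence $(k+1)\operatorname{co}_kC\subset C+D=C$.

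It remains to show that $\operatorname{co}C=\operatorname{co}_{n-1}C$. Let $y$ be a convex combination of finitely many points $c_i\in C$. The vectors $\theta\ge0$ with $\sum\theta_i=1$ and $\sum\theta_ic_i\in y+\mathbb Rq$ form a polytope defined by $n$ equations. Write $\sum\theta_ic_i=y-tq$ and take a vertex that maximizes $t$. It has at most $n$ nonzero entries, $t\ge0$, and $y=\sum\theta_i(c_i+tq)$.

(b) Choose $\delta>0$ with $e=y+\delta q\notin\operatorname{cl}C$. For $c\in\operatorname{cl}C$, (1) gives $e-c\notin D$. Thus $\langle\xi,e-c\rangle<0$ for some $\xi\in B_e$. ∎

**Theorem 1** *Let $C\in\mathcal I$, let $(f,S,h)$ be convex at $x_0$ with $d(S,x_0)\le k$, and put $\lambda=\lambda_k(C)$. If $x_0\in\mathrm{QWE}(f,S,C,h)$, then $\partial^{\mathrm{WE}}_{C,\lambda h}f(x_0)$ contains a multiplier of rank at most one. The same holds for the proper notions. In particular,*

$$\Gamma_k(C)\le\lambda_k(C)\le\min\{k+1,n\}.$$

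*Proof* We may assume $x_0=0$ and $f(0)=0$, and we write $h(x)=h(x,0)$. Let $K$ be the cone for which (2) holds. For $\alpha>0$ define

$$g_\alpha(x)=\inf_{c\in C}\varphi(f(x)+\alpha h(x)c).$$

This value is finite, since it is at least $\varphi(f(x))$. It does not change if $C$ is replaced by $\operatorname{cl}C$.

For fixed $c\in C$, the function $x\mapsto\varphi(f(x)+h(x)c)$ is finite and convex, and it vanishes at $0$. By (2) and (4) it is nonnegative on $S$, and hence on $M:=\operatorname{cl}\operatorname{cone}S$. Therefore $g_1\ge0$ on $M$.

We claim that every convex combination $\bar x=\sum\theta_ix_i$ of at most $k+1$ points of $\mathbb R^m$ satisfies

$$\sum\theta_ig_\lambda(x_i)\ge g_1(\bar x).\tag{5}$$

Take $c_i\in C$ and put $\bar h=\sum\theta_ih(x_i)\ge h(\bar x)$. By the choice of $\lambda$, there is $c\in\operatorname{cl}C$ with $\lambda\sum\theta_ih(x_i)c_i=\bar hc$. Consequently,

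$$\sum\theta_i\varphi(f(x_i)+\lambda h(x_i)c_i)\ge\varphi(f(\bar x)+\bar hc)\ge\varphi(f(\bar x)+h(\bar x)c)\ge g_1(\bar x),$$

which proves (5).

Let $\pi$ be the orthogonal projection onto $V=\operatorname{span}S^+$. Since $M=S^{++}$, we have $x\in M$ if and only if $\pi x\in M$. Consider

$$E=\{(\pi x,r):x\in\mathbb R^m,\ r>g_\lambda(x)\}\subset V\times\mathbb R.$$

Let $(w,r)$ be a convex combination of points $(\pi x_i,r_i)$ with $r_i>g_\lambda(x_i)$, and suppose $w\in M$. Minimize $\sum\theta_ir_i$ over the probability vectors $\theta$ with $\sum\theta_i\pi x_i=w$. An optimal vertex has at most $k+1$ nonzero entries, and the corresponding point $\bar x=\sum\theta_ix_i$ lies in $M$. By (5), $r>g_1(\bar x)\ge0$.

Thus $\operatorname{co}E$ is disjoint from the convex cone $(M\cap V)\times(-\infty,0]$. By separation, there is a nonzero pair $(\nu,\beta)\in V\times\mathbb R_+$ such that $\beta r\ge\langle\nu,w\rangle$ on $E$ and $\langle\nu,\cdot\rangle\ge0$ on $M\cap V$. Since $E$ projects onto $V$, the case $\beta=0$ would force $\nu=0$. So we may take $\beta=1$, and we obtain

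$$g_\lambda(x)\ge\langle\nu,x\rangle\quad\forall x\in\mathbb R^m,\qquad\langle\nu,x\rangle\ge0\quad\forall x\in S.$$

The operator $Tx=\langle\nu,x\rangle q$ is a multiplier. By (4), the first inequality gives (2) for $f-T$, $\mathbb R^m$ and $\lambda h$, with the same cone $K$. ∎

**Remark 1** (a) For convex $C$ we have $\lambda=1$, and the theorem is essentially a consequence of known linear scalarization results [9,11]. Rank one subgradients are also used in [11, Theorem 8]. The idea of bounding a duality gap by the number of constraints is that of Aubin and Ekeland [1]. The bound $\lambda(C)\le n$ is analogous to the known factor $n$ in weighted sum approximation [2].

(b) Linear scalarization cannot give the factor $k+1$. Take $D=\mathbb R^n_+$, $C=\{y\in D:\max_jy_j\ge1\}$, $S=\mathbb R$, $f(x)=-(x,\dots,x)$ and $h(x,z)=|x-z|$. Then $0$ is quasi weak efficient and $d(S,0)=0$. For $\xi\in D^+\setminus\{0\}$, the scalar inequality $\langle\xi,f(x)\rangle+\lambda|x|\inf_{c\in C}\langle\xi,c\rangle\ge0$ on $\mathbb R$ requires $\lambda\min_j\xi_j\ge\sum_j\xi_j$. This forces $\lambda\ge n$.

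(c) Part (i) of [11, Corollary 8], where $C$ replaces $C+\operatorname{int}K$ in (2), has no converse with any factor. Take $C=\mathbb R^2_+\setminus\{0\}$, $f(x)=(x_2,x_1)$ and $S=\{x:x_2\ge x_1^2\}$. The origin is efficient. Every multiplier satisfies $T(1,0)=0$, so $(T-f)(-1,0)=(0,1)$, which belongs to every positive multiple of $C$.

## 4 Lower bounds

We now show that operators of higher rank do not improve the factor $\lambda(C)$. With two objectives, the obstruction can be seen directly.

**Example 1** Let $D=\mathbb R^2_+$, $C=\{y\in D:\max\{y_1,y_2\}\ge1\}$ and $b>0$. Consider

$$f(s,w)=-(s-b^2w,\ s+bw),\qquad S=\{(s,w):w\ge0\},\qquad h(x,z)=(1+1/b)\|x-z\|.$$

If $x\in S$ and both coordinates of $-f(x)$ are positive, then both are at most $(1+1/b)s$. Hence $0\in\mathrm{QWE}(f,S,C,h)$.

A multiplier has the form $T(s,w)=wt$ with $t\in D$. Thus $(T-f)(1,w)=(1,1)+wv$, where $v=(t_1-b^2,t_2+b)$ and $\|v\|_\infty\ge b$. For $0<\theta<1$, one of the choices $w=\pm\theta/\|v\|_\infty$ gives a positive vector with largest coordinate $1+\theta$. So $\partial^{\mathrm{WE}}_{C,\lambda h}f(0)$ contains no multiplier when $\lambda<2(1+1/b)^{-2}$. This bound tends to $2$ as $b\to\infty$.

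### 4.1 Positive operators

The next lemma is the key step in higher dimensions. Its proof uses the classical arguments for the existence and simplicity of the Perron eigenvalue (see [13]). What matters is that the bound $R$ does not depend on the operator.

**Lemma 2** *Let $\xi_0,\dots,\xi_l\in D^{s+}$ and $W=\{z:\langle\xi_i,z\rangle\ge0,\ 0\le i\le l\}$. Let $O\subset\mathbb R^n$ be open, with $O+D=O$ and $0\in\operatorname{co}O$. Then there is $R>0$ such that, for every linear operator $P:\mathbb R^n\to\mathbb R^n$ with $P(W)\subset D$, some $z\in\mathbb R^n$ satisfies*

$$\|z\|\le R,\qquad\langle\xi_0,z\rangle\le0,\qquad z-Pz\in O.$$

*Proof* The set $U=\{u\in D:\langle\xi_0,u\rangle=1\}$ is a compact convex subset of $\operatorname{int}W$. Hence there is $\kappa>0$ such that

$$\kappa\|z\|u\pm z\in W\quad\forall u\in U,\ \forall z\in\mathbb R^n.\tag{6}$$

Let $\mathcal Q$ be the set of linear operators $Q$ with $Q(W)\subset D$ that have a fixed point in $U$. It is closed. If $Q\in\mathcal Q$ fixes $u\in U$, then the two vectors $\kappa\|z\|u\pm Qz$ lie in $D$ by (6), and their sum is $2\kappa\|z\|u$. Both therefore lie in $[0,2\kappa\|z\|]\,U$. So $\mathcal Q$ is bounded, and hence compact.

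Fix $Q\in\mathcal Q$. We claim that $F=\ker(I-Q)$ is a line. Otherwise there is $v\in F\setminus\{0\}$ with $\langle\xi_0,v\rangle=0$. Let $u'$ maximize $\langle v,\cdot\rangle$ on $U\cap F$. For small $t>0$ we have $u'+tv\in W\cap F$, and so $u'+tv=Q(u'+tv)\in D$. Then $u'+tv\in U\cap F$, which contradicts maximality.

It follows that the range of $I-Q$ is a hyperplane through $0$. The set $O$ is connected, because any two of the convex sets $o+D$, $o\in O$, intersect. Since $0\in\operatorname{co}O$, the set $O$ meets every hyperplane through $0$. Hence $z-Qz\in O$ for some $z$. This condition is open in $Q$. By compactness, there is $R_0$ such that $z$ can be chosen with $\|z\|\le R_0$ for every $Q\in\mathcal Q$.

Now let $P(W)\subset D$ and fix $u_0\in U$. For $u\in U$ put

$$\tau(u)=(1-\langle\xi_0,Pu\rangle)_+,\qquad\rho(u)=\max\{1,\langle\xi_0,Pu\rangle\}.$$

The mapping $u\mapsto(Pu+\tau(u)u_0)/\rho(u)$ is continuous from $U$ to $U$. By Brouwer's theorem it has a fixed point $u$. With $\tau=\tau(u)$ and $\rho=\rho(u)$, the operator

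$$Qz=\rho^{-1}\bigl(Pz+\tau\langle\xi_0,z\rangle u_0\bigr)$$

belongs to $\mathcal Q$ and fixes $u$. Choose $z_0$ with $\|z_0\|\le R_0$ and $z_0-Qz_0\in O$.

If $\rho=1$, put $z=z_0-\langle\xi_0,z_0\rangle u$. Then $\langle\xi_0,z\rangle=0$ and $z-Pz=z-Qz=z_0-Qz_0\in O$.

If $\rho>1$, then $\tau=0$ and $P=\rho Q$. Put $z=z_0-\kappa\|z_0\|u$. By (6), $-z\in W$. Hence $\langle\xi_0,z\rangle\le0$ and

$$z-Pz=z_0-Qz_0+(\rho-1)Q(-z)\in O+D=O.$$

In both cases $\|z\|$ is bounded independently of $P$. ∎

### 4.2 Optimality of the factor

The following result turns a polyhedron that avoids $C$ and meets $\lambda\operatorname{co}C$ into a problem without multipliers.

**Proposition 1** *Let $C\in\mathcal I$, $\lambda\ge1$, $y\in\lambda\operatorname{co}C$ and $\xi_0,\dots,\xi_l\in D^+$ satisfy*

$$\max_i\langle\xi_i,y\rangle<1\le\max_i\langle\xi_i,c\rangle\quad\forall c\in C.\tag{7}$$

*Let $h$ be the Euclidean distance on $\mathbb R^{n+1}$. There are a piecewise linear $D$-convex mapping $f:\mathbb R^{n+1}\to\mathbb R^n$ and a cone $S$ defined by $l$ linear inequalities such that*

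*(a) $d(S,0)\le n$ and $0\in\mathrm{QPE}(f,S,C,h)$;*

*(b) $\partial^{\mathrm{WE}}_{C,\lambda h}f(0)$ contains no multiplier.*

*Hence $\Gamma_k(C)\ge\lambda$ for $k\ge\min\{l,n\}$. If $l+1$ inequalities are allowed, then (a) and (b) hold with $f$ linear.*

*Proof* Adding a small element of $D^{s+}$ to each $\xi_i$ preserves (7), because $C\subset D$. So we may assume $\xi_i\in D^{s+}$. Choose $\delta>0$ so small that $a=(1+\delta)(y+\delta q)$ satisfies $0\le\langle\xi_i,a\rangle\le1$ for all $i$. Then $a\in\operatorname{co}((1+\delta)\lambda\operatorname{int}C)$, so Lemma 2 applies to

$$O=(1+\delta)\lambda\operatorname{int}C-a.$$

Let $W$ and $R$ be as in that lemma, put $L=R/\delta$, and take $u_0\in D$ with $\langle\xi_0,u_0\rangle=1$. For $(s,z)\in\mathbb R\times\mathbb R^n$ define

$$f(s,z)=-sa-Lz+L\langle\xi_0,z\rangle_+u_0,\qquad S=\{(s,z):\langle\xi_i,z\rangle\le0,\ 1\le i\le l\}.$$

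The mapping $f$ is $D$-convex, and $d(S,0)\le\min\{l,n\}$.

(a) For $x=(s,z)\in S$ and $0\le i\le l$ we have

$$\langle\xi_i,-f(x)\rangle\le s\langle\xi_i,a\rangle\le\|x\|.\tag{8}$$

The cone $K=\operatorname{int}W\cup\{0\}$ belongs to $\mathcal G$. By (7), every $v\in C+\operatorname{int}K$ satisfies $\langle\xi_i,v\rangle>1$ for some $i$. Hence (8) implies (2).

(b) Let $T$ be a multiplier. Since $(\pm1,0)\in S$ and $D$ is pointed, $T(1,0)=0$. Define $Pz=-T(0,z)/L$. If $z\in W$, then $(0,-z)\in S$, so $P(W)\subset D$.

Take the vector $z$ given by Lemma 2 and put $x=(1,z/L)$. Then $1\le\|x\|\le1+\delta$. Since $\langle\xi_0,z\rangle\le0$, we obtain from (1) that

$$(T-f)(x)=a+z-Pz\in(1+\delta)\lambda\operatorname{int}C\subset\lambda\|x\|\operatorname{int}C.$$

Therefore $T\notin\partial^{\mathrm{WE}}_{C,\lambda h}f(0)$.

The proper notions imply the weak ones, so (a) and (b) bound both factors of Definition 2. For the linear version, delete the last term of $f$ and add the constraint $\langle\xi_0,z\rangle\le0$. The proof is unchanged. ∎

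**Theorem 2** *Let $C\in\mathcal I$. Then $\Gamma_k(C)=\lambda(C)$ in each of the following cases.*

*(a) $k\ge n$.*

*(b) $D=\mathbb R^n_+$ and $k\ge n-1$.*

*(c) $C=\{c_0,\dots,c_k\}+D$.*

*Moreover, for every $1\le\lambda<\lambda(C)$, statements (a) and (b) of Proposition 1 hold for some linear objective on a polyhedral cone in $\mathbb R^{n+1}$.*

*Proof* The upper bound is Theorem 1. Let $1\le\lambda<\lambda(C)$, choose $y\in\lambda\operatorname{co}C\setminus\operatorname{cl}C$, and take $e$ from Lemma 1(b). Every $\xi\in B_e$ satisfies $\langle\xi,y\rangle<1$. By Proposition 1, it suffices to find a suitable finite subset of $B_e$ that satisfies the second inequality in (7).

(a) Take $\xi_0\in B_e\cap D^{s+}$. The set $\{c\in\operatorname{cl}C:\langle\xi_0,c\rangle\le1\}$ is compact, and it is covered by the open half-spaces $\{c:\langle\xi,c\rangle>1\}$, $\xi\in B_e$. A finite subcover provides $\xi_1,\dots,\xi_l$. The linear version of Proposition 1 also gives the last assertion of the theorem.

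(b) Take the $n$ vertices of the simplex $B_e$.

(c) For each $i$, take $\xi_i\in B_e$ with $\langle\xi_i,c_i\rangle>1$. ∎

In particular, for $C\in\mathcal I$, the conditions of [11, Corollary 8(ii),(iii)] are necessary for all convex data, with $h$ unchanged, exactly when $\operatorname{cl}C$ is convex. For the closures of Tanaka's sets we obtain the factor for every $k$.

**Corollary 1** *Let $D=\mathbb R^n_+$, $1\le p\le\infty$ and $C_p=\{y\in D:\|y\|_p\ge1\}$. Then*

$$\Gamma_k(C_p)=\min\{k+1,n\}^{1-1/p}\quad\forall k\ge0.$$

*Proof* Put $r=\min\{k+1,n\}$. By Lemma 1(a), $\lambda_k(C_p)=\lambda_{r-1}(C_p)$. Since all coordinates are nonnegative, a convex combination of $r$ points $c_i\in C_p$ satisfies

$$\Bigl\|\sum\theta_ic_i\Bigr\|_p\ge\|\theta\|_p\ge r^{1/p-1}.$$

Theorem 1 gives the upper bound.

For the lower bound, split $\{1,\dots,n\}$ into nonempty blocks $I_0,\dots,I_{r-1}$, and put $\langle\xi_i,c\rangle=r^{1/p}\sum_{j\in I_i}c_j$. Then $\|c\|_p\le\max_i\langle\xi_i,c\rangle$ on $D$. Choose one coordinate unit vector from each block, and let $y$ be $\lambda$ times their average. For $1\le\lambda<r^{1-1/p}$, condition (7) holds with $l=r-1\le k$. ∎

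## 5 Dependence on the ordering cone

In this section we compute the worst factor over all improvement sets in $D$,

$$\Lambda_k(D)=\sup_{C\in\mathcal I}\Gamma_k(C).$$

Recall that the *Minkowski asymmetry* of a compact convex set $B$ with more than one point is

$$\operatorname{as}(B)=\min\{\alpha\ge0:\xi-B\subset\alpha(B-\xi)\text{ for some }\xi\in B\}.$$

It is at least $1$, with equality exactly when $B$ is centrally symmetric.

**Theorem 3** *(a) For every $k\ge0$,*

$$\Lambda_k(D)=\sup\Bigl\{\sum_{i=0}^k\langle\xi_i,y_i\rangle:\ e\in\operatorname{int}D,\ \xi_i\in B_e,\ y_i\in D,\ e-\sum_{i=0}^ky_i\in D\Bigr\}.\tag{9}$$

*(b) For $k\ge n-1$,*

$$\Lambda_k(D)=1+\sup_{e\in\operatorname{int}D}\operatorname{as}(B_e).$$

*Proof* (a) Let $\sigma_k$ be the right-hand side of (9). The choice $y_0=e$ shows that $\sigma_k\ge1$. We prove that

$$\sigma_k\le\Lambda_k(D)\le\sup_{C\in\mathcal I}\lambda_k(C)\le\sigma_k.\tag{10}$$

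The middle inequality is Theorem 1.

For the first one, take a family as in (9) with value $\sigma>1$. Discard the indices for which $\langle\xi_i,y_i\rangle=0$. Put $c_i=y_i/\langle\xi_i,y_i\rangle$ and $C=\bigcup_i(c_i+D)\in\mathcal I$. For $1\le\lambda<\sigma$, the point $y=(\lambda/\sigma)\sum y_i$ belongs to $\lambda\operatorname{co}C$, and (7) holds. Proposition 1 gives $\Gamma_k(C)\ge\sigma$.

For the last one, let $1\le\lambda<\lambda_k(C)$. Choose a convex combination of points $c_0,\dots,c_k\in C$ with $y=\lambda\sum\theta_ic_i\notin\operatorname{cl}C$. Lemma 1(b) gives $e\in y+\operatorname{int}D$ and $\xi_i\in B_e$ with $\langle\xi_i,c_i\rangle>1$. The vectors $y_i=\lambda\theta_ic_i$ show that $\sigma_k\ge\lambda$.

(b) By (10) and Lemma 1(a), $\sigma_k$ is constant for $k\ge n-1$. So we may allow any finite number of terms in (9). For fixed $e$, the resulting supremum equals $1+\operatorname{as}(B_e)$. This identity is due to Matsumoto and Kimura [15, Theorem 1], in the setting of general probabilistic theories. We include a short proof.

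For $y\in D$, let $\psi(y)$ be the supremum of $\sum\langle\xi_i,y_i\rangle$ over the finite families with $\xi_i\in B_e$, $y_i\in D$ and $y-\sum y_i\in D$. The set $Z=\{\zeta:\zeta-B_e\subset D^+\}$ is nonempty, because $B_e$ is compact and $D^+$ is solid. Each $\zeta\in Z$ satisfies $\psi\le\langle\zeta,\cdot\rangle$ on $D$.

Thus $\psi$ is finite, and it is clearly superadditive and positively homogeneous. A supergradient $\zeta$ of $\psi$ at $e$ satisfies $\langle\zeta,e\rangle=\psi(e)$ and $\langle\zeta,y\rangle\ge\psi(y)\ge\langle\xi,y\rangle$ for all $y\in D$ and $\xi\in B_e$. Hence $\psi(e)=\min_{\zeta\in Z}\langle\zeta,e\rangle$.

Finally, the elements of $Z$ are the vectors $(1+\alpha)\xi$ with $\alpha\ge0$, $\xi\in B_e$ and $(1+\alpha)\xi-B_e\subset\alpha B_e$. This inclusion is equivalent to $\xi-B_e\subset\alpha(B_e-\xi)$. So $\psi(e)=1+\operatorname{as}(B_e)$. ∎

**Corollary 2** *(a) If $D$ is polyhedral, then $\Lambda_k(D)=\min\{k+1,n\}$.*

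*(b) If $D$ is the cone of positive semidefinite symmetric matrices of order $r\ge2$, then $\Lambda_k(D)=\min\{k+1,r\}$.*

*(c) For every $D$, $\Lambda_1(D)=2$. Moreover, $\Lambda_k(D)=2$ for all $k\ge1$ if and only if $D$ is a cone over an ellipsoid.*

*Proof* Suppose that $F_0\subsetneq\dots\subsetneq F_l=D$, where $F_j=D\cap\zeta_j^\perp$ and $\zeta_j\in D^+$ for $j<l$. Choose $v_j\in F_{j+1}\setminus F_j$. Then $\langle\zeta_j,v_j\rangle>0$, and $\langle\zeta_j,v_i\rangle=0$ for $i<j$. For $t>0$ put

$$y_j=t^jv_j,\qquad e=\sum_{j<l}y_j+t^lq,\qquad\xi_j=\zeta_j/\langle\zeta_j,e\rangle.$$

We have $\langle\xi_j,y_j\rangle\to1$ as $t\downarrow0$. By (9),

$$\Lambda_k(D)\ge\min\{k+1,l\}.\tag{11}$$

(a) A polyhedral cone has such a chain with $l=n$. Apply (11) and Theorem 1.

(b) The positive semidefinite matrices supported on the leading $j\times j$ blocks form a chain with $l=r$. Conversely, if $\xi\succeq0$ and $\operatorname{tr}(\xi e)=1$, then $\xi\preceq e^{-1}$. So every sum in (9) is at most $\operatorname{tr}(e^{-1}e)=r$. The bound $k+1$ is given by Theorem 1.

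(c) Take $F_0=\{0\}$, and let $F_1$ be the face cut out by a supporting hyperplane at a nonzero boundary point of $D$. Then (11) and Theorem 1 give $\Lambda_1(D)=2$. Since $\Lambda_k(D)$ is nondecreasing in $k$, Theorem 3(b) shows that it equals $2$ for all $k\ge1$ exactly when every $B_e$ is centrally symmetric.

By [12], a closed pointed convex cone in finite dimension is a cone over an ellipsoid if and only if all its bounded hyperplane sections are centrally symmetric. We apply this result to $D^+$, which is a cone over an ellipsoid exactly when $D$ is. ∎

## 6 Conclusions

For convex data and improvement sets contained in a solid ordering cone, the weak and proper optimality conditions of [11] become necessary after the error is multiplied by $\lambda(C)$. This factor is optimal for each $C$, already in linear problems. Thus operators of arbitrary rank give no better guarantee than operators of rank one.

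When the normal cone has dimension at most $k$, the factor is at most $k+1$, and its supremum over $C$ is given by (9). For an individual set $C$ and $1\le k<n$, we have not determined $\Gamma_k(C)$ in general. Theorem 2 and Corollary 1 give its value in the stated cases, and Theorem 1 gives an upper bound in all others.

## References

1. Aubin, J.-P., Ekeland, I.: Estimates of the duality gap in nonconvex optimization. Math. Oper. Res. 1, 225–245 (1976)
2. Bazgan, C., Ruzika, S., Thielen, C., Vanderpooten, D.: The power of the weighted sum scalarization for approximating multiobjective optimization problems. Theory Comput. Syst. 66, 395–415 (2022)
3. El Maghri, M.: Pareto-Fenchel ε-subdifferential sum rule and ε-efficiency. Optim. Lett. 6, 763–781 (2012)
4. García-Castaño, F., Melguizo-Padial, M.Á.: Separation of regular co-radiant sets via inner approximating sequences, radial profile functions and applications to optimization. arXiv:2607.10727 (2026)
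5. Göpfert, A., Riahi, H., Tammer, C., Zălinescu, C.: Variational Methods in Partially Ordered Spaces. Springer, New York (2003)
6. Gutiérrez, C.: Optimality conditions for weak solutions of vector optimization problems through quasi interiors and improvement sets. J. Nonlinear Convex Anal. 20 (2019)
7. Gutiérrez, C.: Further results on quasi efficient solutions in multiobjective optimization. J. Nonlinear Var. Anal. 7, 687–714 (2023)
8. Gutiérrez, C., Jiménez, B., Novo, V.: A unified approach and optimality conditions for approximate solutions of vector optimization problems. SIAM J. Optim. 17, 688–710 (2006)
9. Gutiérrez, C., Jiménez, B., Novo, V.: Optimality conditions for quasi-solutions of vector optimization problems. J. Optim. Theory Appl. 167, 796–820 (2015)
10. Gutiérrez, C., López, R., Novo, V.: Generalized ε-quasi-solutions in multiobjective optimization problems: Existence results and optimality conditions. Nonlinear Anal. 72, 4331–4346 (2010)
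11. Huerga, L., Jiménez, B., Luc, D.T., Novo, V.: A unified concept of approximate and quasi efficient solutions and associated subdifferentials in multiobjective optimization. Math. Program. 189, 379–407 (2021)
12. Jerónimo-Castro, J., McAllister, T.B.: Two characterizations of ellipsoidal cones. J. Convex Anal. 20, 1181–1187 (2013)
13. Krein, M.G., Rutman, M.A.: Linear operators leaving invariant a cone in a Banach space. Uspekhi Mat. Nauk 3(1), 3–95 (1948)
14. Loridan, P.: ε-solutions in vector minimization problems. J. Optim. Theory Appl. 43, 265–276 (1984)
15. Matsumoto, K., Kimura, G.: Information storing yields a point-asymmetry of state space in general probabilistic theories. arXiv:1802.01162 (2018)
16. Tanaka, T.: A new approach to approximation of solutions in vector optimization problems. In: Fushimi, M., Tone, K. (eds.) Proceedings of APORS 1994, pp. 497–504. World Scientific, Singapore (1995)
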